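# On the Sufficiency of Degree Counts as a Characterization of Affine Preferential Attachment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the affine preferential attachment model, given the initial degrees, the degree counts of the final network are sufficient for its entire history. We ask which other growth processes share this property, assuming nothing about the form of the attachment rule. We represent those in which all degrees tend to infinity by hidden vertex weights. We then show that such a process is asymptotically affine as soon as the frequencies of its two smallest degrees have nondegenerate limits. For fixed initial degrees one frequency is enough, and bounded degrees can be allowed. In particular, for trees the possible limiting proportions of leaves are exactly $\{0,\frac13,\frac25,\frac37,\dots\}\cup[\frac12,1]$. Examples show that convergence is not automatic, and that it does not make the process exactly affine.

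## 1. Introduction and Notations

In the affine preferential attachment (PA) model, vertex $t$ arrives with $m_t$ edges, and each edge in turn selects an older vertex with probability proportional to its degree plus $\delta$. Gao and van der Vaart [9] estimate $\delta$ by maximum likelihood. Their starting point is that, given $(m_t)$, the numbers $N_k(n)$ of vertices of each degree $k$ at time $n$ form a sufficient statistic. Indeed, all histories that end in the same degree counts are equally likely.

This last property makes sense for any law on growing networks. It mentions no attachment function, and it does not say that the rich get richer. We call a process that has it *degree-sufficient*, and ask how much of the affine model is contained in this property alone.

The answer is known for trees when a special form is imposed. Panholzer and Prodinger [11] take the probability of an increasing tree to be proportional to a product of degree weights. They show that only affine rules, including uniform and $d$-ary attachment, can grow such trees. Crane and Xu [6] take a fixed attachment function and show that the shape of the tree is sufficient only for these same rules. The prototype of such results is Johnson's characterization of the Pólya urn [15]. Without a special form, symmetry usually leaves a very large class. For instance, the extremal processes for which the whole rooted shape is sufficient are described by recursive paintboxes [16].

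We impose no form on the rule, which may depend on time and on the past. The resulting class is infinite-dimensional, but its stable behaviour is rigid. Suppose that a degree-sufficient tree process has a proportion of leaves tending to $2/3$. We prove that then:

- the proportion of vertices of degree $k$ tends to $4/(k(k+1)(k+2))$;
- every degree grows like $n^{1/2+o(1)}$;
- the conditional law of the next edge approaches the Barabási–Albert rule in total variation.

Other limits in $[1/2,1)$ give the other values of $\delta$. Below $1/2$ only the limits $j/(2j+1)$ can occur. A similar result holds for random initial degrees, with two frequencies in place of one. Thus the degree laws of the affine model follow from sufficiency and stability alone.

The closest analogue that we know concerns exchangeable partitions, where regular growth of the number of blocks determines the proportions of blocks of every size [10, 13]. There, Kingman's theorem reduces the problem to independent sampling from fixed frequencies. Here the vertices arrive at prescribed times. Their hidden weights come in an order governed by a long-range interaction, and we must also exclude that a few late vertices take a positive share of the edges.

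Section 2 sets up the problem. Section 3 gives the representation by weights, and Section 4 proves the main result, Theorem 2. Section 5 classifies the limits for fixed initial degrees. Section 6 constructs degree-sufficient processes that are not affine.

## 2. Degree-sufficient Processes

Let $m_1,m_2,\dots$ be i.i.d. positive integers with law $(r_k)$, mean $\mu$ and $\mathbb E[m_1\log m_1]<\infty$. Let $m=\min\{k:r_k>0\}$. We condition on this sequence throughout. By the strong law we may fix a realization in which $m_t\ge m$, each $k$ has frequency $r_k$, the averages tend to $\mu$ (so $m_n=o(n)$), and

$$\lim_{\kappa\downarrow0}\limsup_{n\to\infty}\ \max_{H\subset\{1,\dots,n\},\,|H|\le\kappa n}\ \frac1n\sum_{v\in H}m_v(1+\log m_v)=0. \tag{1}$$

At time 1 the vertices $0$ and $1$ are joined by $m_0:=m_1$ edges. At time $t\ge2$ vertex $t$ sends $m_t$ edges to older vertices. Number these later edges $e=1,2,\dots$. Let $t(e)$ be the sender of edge $e$, let $X_e<t(e)$ be its target, and let $D_e$ be the degree of $X_e$ just before the edge is attached.

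A *growth process* is any law of $(X_e)_{e\ge1}$. The *history* up to time $n$ is $(X_e:t(e)\le n)$. Write $d_v(n)$ for the degree of $v$ at time $n$, and put $N(n)=(N_k(n))_k$ and $p_k(n)=N_k(n)/(n+1)$.

The process is **degree-sufficient** if, for every $n$, the probability of a history up to time $n$ depends only on $N(n)$. It is **recurrent** if almost surely $d_v(n)\to\infty$ for every $v$. Recurrence plays the same role here as in de Finetti's theorem for Markov chains [8].

The affine rule with $\delta\in(-m,\infty]$ has both properties, where $\delta=\infty$ means uniform attachment. So a process is degree-sufficient exactly when $N(n)$ remains sufficient after the process is added to the affine family.

To describe the affine degree law, put

$$\alpha=\frac{\mu}{2\mu+\delta},\qquad \lambda_k=\mu+\alpha(k-2\mu),$$

so that $\lambda_k=\alpha(k+\delta)$ for finite $\delta$. A birth process with rates $\lambda_k$ moves from $i$ to $k\ge i$ in time $-\log u$ with probability

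$$\pi_{ik}(u)=u^{\lambda_i}\,\frac{\lambda_i\cdots\lambda_{k-1}}{(k-i)!}\Big(\int_u^1s^{\alpha-1}\,ds\Big)^{k-i}. \tag{2}$$

Let $p_k(\delta)=\sum_{i\le k}r_i\int_0^1\pi_{ik}(u)\,du$. This is the law of the birth process at an exponential time, so

$$(1+\lambda_k)p_k(\delta)=\lambda_{k-1}p_{k-1}(\delta)+r_k. \tag{3}$$

This recursion defines the limiting degree distribution in [7, 9].

We shall also need the number $C(d)$ of histories up to time $n$ with given degrees $d=(d_0,\dots,d_n)$. Give vertex $v$ a set of $c_v=d_v-m_v$ distinguishable *slots*, and let each edge fill an open slot of an older vertex. This gives

$$C(d)=\frac{\prod_{e:\,t(e)\le n}A_e}{\prod_{v\le n}c_v!},\qquad A_e=\sum_{v<t(e)}c_v-(e-1), \tag{4}$$

provided that the $c_v$ are nonnegative with the correct total and all $A_e$ are positive. Otherwise $C(d)=0$.

**Lemma 1.** *For a degree-sufficient process the following hold.*

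*(i) Let two histories up to time $n$ have degrees $d$ and $d'$, with $d'_{\sigma(v)}=d_v$ for a permutation $\sigma$ of $\{0,\dots,n\}$. Replace the first history by the second, and every later target $v\le n$ by $\sigma(v)$. This is a measure-preserving bijection between their infinite continuations.*

*(ii) Conditioning on a tail event of $(N(n))_{n\ge1}$ of positive probability preserves degree-sufficiency.*

*(iii) Given $D=(D_e)_{e\ge1}$ and $X_1,\dots,X_{e-1}$, the target $X_e$ is uniform on the vertices $v<t(e)$ of current degree $D_e$.*

*Proof.* The map in (i) preserves $N(n')$ for every $n'\ge n$. This proves (i) and (ii).

For (iii), note that $(D_e:t(e)\le n)$ determines the degree counts after every edge. Hence all compatible histories are equally likely, and the number of choices at each step does not depend on the earlier choices. This proves the claim given $(D_e:t(e)\le n)$, and we let $n\to\infty$. ∎

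Let $\Omega$ be the event that $p_m(n)$ converges to a limit $\ell\in(0,r_m)$, which may be random. On $\Omega$ put

$$\lambda=r_m/\ell-1\in(0,\infty).$$

The excluded values $\ell=0$ and $\ell=r_m$ mean that almost all, or almost none, of the vertices born with degree $m$ have received an edge.

**Lemma 2.** *For a degree-sufficient process, almost surely on $\Omega$, for all $0<u\le u'$,*

$$\frac1n\#\{v\le un:\ d_v(\lfloor u'n\rfloor)=m\}\to\ell u\,(u/u')^{\lambda}.$$

*Proof.* Condition on $D$, which determines $\Omega$ and $\ell$. Between times $un$ and $u'n$, follow the fraction $f$ of the vertices of degree $m$ that have label at most $un$. We count a new vertex only after its last edge is attached.

By Lemma 1(iii), an edge either leaves this class unchanged or removes a uniformly chosen member. This preserves the conditional mean of $f$ and changes $f$ by $O(1/n)$. The arrival of a vertex $t$ with $m_t=m$ multiplies $f$ by $1-1/N_m(t)$. The product of these factors tends to $(u/u')^{r_m/\ell}$.

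Dividing $f$ by the running product gives a martingale that starts at 1 and has $O(n)$ increments of size $O(1/n)$. By Azuma's inequality and the Borel–Cantelli lemma its final value tends to 1. Multiplying by $N_m(\lfloor u'n\rfloor)/n\to\ell u'$ proves the claim for rational $u,u'$. Monotonicity gives the other values. ∎

Recurrence can often be read off from the degree distribution.

**Lemma 3.** *Suppose that a degree-sufficient process almost surely has limits $p_k=\lim p_k(n)$ with $\sum_{j\le k}p_j<\sum_{j\le k}r_j$ for all $k\ge m$. Then it is recurrent.*

*Proof.* As in [9, Lemma 1], the number of edges up to time $n$ with $D_e=k$ is $\#\{v\le n:m_v\le k\}-\sum_{j\le k}N_j(n)$. This grows linearly, so $\sum_{e:D_e=k}1/t(e)=\infty$. By Lemma 1(iii), each such edge selects a given vertex of degree $k$ with conditional probability at least $1/t(e)$. Hence no vertex stays at degree $k$ forever. ∎

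## 3. Representation by Hidden Weights

For positive weights $w=(w_v)_{v\ge0}$ and vectors $y=(y_0,\dots,y_n)$, put

$$W_n=\sum_{v\le n}w_v,\qquad \Lambda_n=\sum_{t=2}^n\frac{m_t}{W_{t-1}},\qquad \Psi_n(y)=\prod_{v=0}^ny_v^{m_v}\prod_{t=2}^n(y_0+\dots+y_{t-1})^{m_t}.$$

For affine rules, part (a) below is the known Pólya urn representation [2, 5, 14], which is also obtained from de Finetti's theorem. Part (b) identifies the laws of the weights that can occur in general. It is modelled on Pitman's symmetry criterion for size-biased orderings [12].

**Theorem 1.** *A growth process is degree-sufficient and recurrent if and only if there are random positive weights with $\Lambda_n\to\infty$ such that:*

*(a) given $w$, the targets are independent, with $\mathbb P(X_e=v\mid w)=w_v/W_{t(e)-1}$ for $v<t(e)$;*

*(b) for every $n$, if $Y=(w_0,\dots,w_n)/W_n$, the measure $\Theta_n(dy)=\mathbb P(Y\in dy)/\Psi_n(y)$ is invariant under permutations of the coordinates.*

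*In that case $d_v(n)\sim w_v\Lambda_n$ almost surely, for every $v$.*

*Proof.* Under (a), a history with degrees $d$ has probability $\int\prod_vy_v^{d_v}\,\Theta_n(dy)$. Under (b) this is symmetric in $d$. The strong law for independent indicators gives $d_v(n)\sim w_v\Lambda_n$, and hence recurrence.

Conversely, let the process be degree-sufficient and recurrent. Fix $e$, and list the targets, from edge $e$ onwards, that lie in $\{0,\dots,t(e)-1\}$. The list starts with $X_e$ and contains each of these vertices infinitely often. Exchanging two entries gives an admissible history with the same degrees at all large times, so this operation preserves the law of the process.

The list is therefore exchangeable. By de Finetti's theorem each vertex has a limiting frequency, which is positive because the vertex occurs in the list. Thus $w_v=\lim_n d_v(n)/d_0(n)$ exists in $(0,\infty)$. The exchanges change neither $w$ nor $X_1,\dots,X_{e-1}$, so the list is also exchangeable given these variables. The conditional law of its first entry is then its vector of frequencies, which proves (a). Recurrence forces $\Lambda_n\to\infty$.

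For (b), take $n'>n$ and let permutations $\sigma$ of $\{0,\dots,n\}$ act on the first $n+1$ coordinates of $d=d(n')$. Let $Y'$ be these coordinates divided by their sum. Since $d$ and $\sigma d$ have the same degree counts,

$$\mathbb Ef(Y')=\mathbb E\,\frac{\sum_\sigma f(\sigma Y')\,C(\sigma d)}{\sum_\sigma C(\sigma d)}$$

for bounded continuous $f$.

Let $n'\to\infty$, so that $Y'\to Y$. In (4), the factors $A_e$ with $t(e)>n$ are unaffected by $\sigma$. For $t(e)\le n$ we have $A_e\sim\sum_{v<t(e)}d_v$, and for $v\le n$ we have $1/c_v!\sim d_v^{m_v}/d_v!$. Hence $C(\sigma d)/C(d)\to\Psi_n(\sigma Y)/\Psi_n(Y)$. By bounded convergence,

$$\mathbb Ef(Y)=\mathbb E\,\frac{\sum_\sigma f(\sigma Y)\,\Psi_n(\sigma Y)}{\sum_\sigma \Psi_n(\sigma Y)}.$$

This identity extends to all measurable $f\ge0$. For $f=g/\Psi_n$ the right side is unchanged by permuting the arguments of $g$, which is (b). ∎

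## 4. Convergence to the Affine Rule

In this section the process is degree-sufficient and recurrent. For $v\le n$ write $x_v=nw_v/W_n$, suppressing the dependence on $n$. Note that $\sum_{v\le n}x_v=n$.

We first show that a few late vertices cannot hold a positive share of the weight. The reason is that $\Psi_n$ strongly favours placing large weights early.

**Lemma 4.** *Almost surely on $\Omega$, for every $\varepsilon\in(0,1)$,*

$$\liminf_{n}\frac{W_{\lfloor\varepsilon n\rfloor}}{W_n}>0,\qquad \lim_{K\to\infty}\limsup_n\frac1n\sum_{\varepsilon n<v\le n}x_v1_{\{x_v>K\}}=0.$$

*Proof.* It suffices to treat rational $\varepsilon$. By Lemma 2, the number of $v\le\varepsilon n/2$ with $d_v(n)=m<d_v(2n)$ is asymptotic to $\kappa n$ for some $\kappa>0$.

Fix a rational $\gamma\in(0,1)$. Given $w$, each edge sent during $(n,2n]$ hits $\{v\le n:x_v<\gamma\}$ with probability at most $\gamma(n+1)/n$. By Hoeffding's inequality, almost surely at most $2\mu\gamma n$ of these edges do so, for all large $n$. Also, at most $\gamma n$ vertices have $x_v>1/\gamma$. Hence, if $(2\mu+2)\gamma<\kappa$, the set

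$$J=\{v\le\varepsilon n/2:\ m_v=m,\ \gamma\le x_v\le1/\gamma\}$$

eventually has at least $\gamma n$ elements. This proves the first assertion.

Now fix rational $\gamma,\eta\in(0,1)$ and let $K\ge2/(\gamma\eta)$. Put $H=\{\varepsilon n<v\le n:x_v>K\}$, so that $|H|\le n/K$. Let $B_n$ be the event that $|J|\ge\gamma n$ and $\sum_{v\in H}x_v\ge\eta n$. It is enough to show that $\sum_n\mathbb P(B_n)<\infty$ for large $K$.

On $B_n$, let $\sigma$ exchange the elements of $H$ with the first $|H|$ elements of $J$, matched in increasing order. Each exchange moves a larger entry of $Y$ to an earlier place, so no partial sum decreases. The partial sums that end between $\varepsilon n/2$ and $\varepsilon n$ are at most 1, and they increase by at least $\eta-1/(K\gamma)\ge\eta/2$. Put $c=(\varepsilon/10)\log(1+\eta/2)$. For large $n$, the second product in $\Psi_n$ is therefore multiplied by at least $e^{4cn}$.

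The first product is multiplied by at least $\exp\big(-\sum_{v\in H}m_v\log(x_v/\gamma)\big)$. Since $\log z\le z$,

$$m_v\log\frac{x_v}\gamma\le cx_v+m_v\log\frac{m_v}{c\gamma}.$$

By (1), the sum of the right side over $H$ is at most $2cn$ when $K$ and then $n$ are large. Thus $\Psi_n(\sigma Y)/\Psi_n(Y)\ge e^{2cn}$ on $B_n$.

For each deterministic $\sigma$, Theorem 1(b) gives

$$\mathbb E\big[\Psi_n(\sigma Y)/\Psi_n(Y)\big]=\int\Psi_n(\sigma y)\,\Theta_n(dy)=1.$$

Our $\sigma$ is determined by two sets of size at most $n/K$, so it takes at most $e^{cn}$ values if $K$ is large. Markov's inequality and a union bound give $\mathbb P(B_n)\le e^{-cn}$. ∎

The next lemma describes the scaling limits of the weights. A single measure $\beta$ governs all birth times and all initial degrees.

**Lemma 5.** *Almost surely on $\Omega$, every sequence $n\to\infty$ has a subsequence with the following properties. The ratio $W_{\lfloor un\rfloor}/W_n$ tends to a positive continuous function $V(u)$ on $(0,1]$. The empirical law of $(v/n,m_v,x_v,d_v(n))$, $1\le v\le n$, tends weakly to the law of a vector $(U,I,\xi,\Delta)$, in which $U$ is uniform and independent of $I\sim(r_k)$. Moreover, there is a probability measure $\beta$ on $[0,\infty)$ such that the functions*

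$$h(u)=\mu\int_u^1\frac{ds}{V(s)},\qquad \phi_k(u)=\int x^{k-m}e^{xh(u)}\,\beta(dx)\quad(k\ge m)$$

*are continuously differentiable, each $\phi_k$ is positive, and:*

*(a) given $(U,I)=(u,i)$, the variable $\xi$ has law $x^{i-m}e^{xh(u)}\beta(dx)/\phi_i(u)$; given $(U,I,\xi)$, the variable $\Delta-I$ is Poisson with mean $\xi h(U)$;*

*(b) $\phi_m(u)=u^{-\lambda}$;*

*(c) $V(u)=1-\int_u^1\sum_kr_k\,\phi_{k+1}(s)/\phi_k(s)\,ds$;*

*(d) for rational $u\in(0,1]$, the ratio $N_{m+1}(\lfloor un\rfloor)/n$ tends to*

$$P(u)=\phi_{m+1}(u)\int_0^u\Big(r_m\frac{h(s)-h(u)}{\phi_m(s)}+\frac{r_{m+1}}{\phi_{m+1}(s)}\Big)ds.$$

*Proof.* We start with two concentration statements. They hold almost surely along the full sequence, for all rational $u\le1$ and all $g$ in a countable convergence-determining class of bounded continuous functions.

First, changing one target changes $\sum_{v\le un}g(v/n,m_v,x_v,d_v(\lfloor un\rfloor))$ by at most $4\|g\|_\infty$. By Theorem 1(a) and McDiarmid's inequality, this sum differs by $o(n)$ from its conditional mean given $w$.

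Second, apply Lemma 1(i) with the two histories equal. It shows that, given the history up to time $n$, the $x_v$ are exchangeable within each degree class. Let $\bar g_k$ be the average of $g(x_v)$ over the class of degree $k$. Hoeffding's inequality for sampling without replacement gives

$$\sum_{v\le un,\ m_v=i,\ d_v(n)=k}\big(g(x_v)-\bar g_k\big)=o(n). \tag{5}$$

Fix an outcome in $\Omega$ for which these statements and Lemmas 2 and 4 hold. The empirical laws of $(v/n,m_v,x_v)$ are tight. Pass to a subsequence with limit $(U,I,\xi)$, and let $\rho_{u,i}$ be the law of $\xi$ given $(U,I)=(u,i)$. By Lemma 4,

$$W_{\lfloor un\rfloor}/W_n\to V(u):=1-\mathbb E[\xi;U>u]>0. \tag{6}$$

By monotonicity, this holds uniformly on compact subsets of $(0,1]$.

Suppose that $v/n\to s\in(0,u]$ and $x_v\to x$. Given $w$, the variable $d_v(\lfloor un\rfloor)-m_v$ is a sum of independent indicators with means $O(1/n)$. Its mean tends to $x(h(s)-h(u))$, so it is asymptotically Poisson. With $u=1$, the first concentration statement now gives the joint convergence and the law of $\Delta$ in (a).

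By (5), $\xi$ is independent of $(U,I)$ given $\Delta$. Let $\beta_k$ be its law given $\Delta=k$. Then, for almost every $u$ and all $i\le k$ with $r_i>0$,

$$x^{k-i}e^{-xh(u)}\rho_{u,i}(dx)\ \text{ is a multiple of }\ \beta_k(dx). \tag{7}$$

Put $\beta=\beta_m$. Taking $i=k=m$ in (7) gives $\rho_{u,m}(dx)=e^{xh(u)}\beta(dx)/\phi_m(u)$. Therefore, by Lemma 2,

$$\int_0^u\frac{r_m\,ds}{\phi_m(s)}=\mathbb P(U\le u,\Delta=m)=\ell u^{1+\lambda}.$$

This is (b) for almost every $u$. Since $h$ is strictly decreasing, all $\phi_k$ are then finite and continuously differentiable on $(0,1]$, and (b) holds everywhere. Since $\lambda>0$, the measure $\beta$ is not concentrated at 0, so $\phi_k>0$.

Taking $i=m$ in (7) shows that $\beta_k\propto x^{k-m}\beta$. Taking $i=k$ then completes (a). Part (c) follows from (6). For (d), integrate the Poisson probabilities with mean $x(h(s)-h(u))$ against $\rho_{s,m}$ and $\rho_{s,m+1}$. ∎

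We can now answer the question of the introduction. Let $\Omega^*$ be the part of $\Omega$ on which $p_{m+1}(n)$ also converges. If $r_m+r_{m+1}=1$, let $\Omega^*=\Omega$.

**Theorem 2.** *Let the process be degree-sufficient and recurrent. Almost surely on $\Omega^*$ we have $\lambda\le\mu$, and with*

$$\delta=\frac{\mu(2\lambda-m)}{\mu-\lambda}\in(-m,\infty]$$

*the following hold.*

*(i) $p_k(n)\to p_k(\delta)$ for every $k$.*

*(ii) The total variation distance between the conditional law of $X_e$ given $X_1,\dots,X_{e-1}$ and the affine rule with parameter $\delta$ tends to zero.*

*(iii) Every degree $d_v(n)$ is regularly varying in $n$ with index $\mu/(2\mu+\delta)$.*

*Proof.* Take a subsequential limit as in Lemma 5, and define

$$\lambda_k(u)=-\frac{u\phi_k'(u)}{\phi_k(u)}=\frac{\mu u\,\phi_{k+1}(u)}{V(u)\,\phi_k(u)}.$$

By Lemma 5(b), $\lambda_m(u)=\lambda$. In particular $V$ is continuously differentiable, and we may put $\alpha(u)=1-uV'(u)/V(u)$. Logarithmic differentiation of $\lambda_k$ gives

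$$u\lambda_k'(u)/\lambda_k(u)=\alpha(u)+\lambda_k(u)-\lambda_{k+1}(u). \tag{8}$$

Hence $\lambda_{m+1}(u)=\lambda+\alpha(u)$. Lemma 5(c) becomes

$$\mu(1-\alpha(u))=\sum_kr_k\lambda_k(u)\quad\text{for almost every }u. \tag{9}$$

We claim that $\alpha(u)$ is constant. If $r_m+r_{m+1}=1$, this follows from (9), which reads $\mu(1-\alpha(u))=\lambda+r_{m+1}\alpha(u)$. Otherwise $p_{m+1}(n)$ has a limit $\ell'$. Then Lemma 5(d) gives $P(u)=\ell'u$, and so $\ell'>0$. Differentiating the formula for $P$ and using Lemma 5(b), we get

$$P'(u)=-\lambda_{m+1}(u)P(u)/u+r_{m+1}+\lambda\ell.$$

Thus $\lambda_{m+1}(u)$ is constant, which proves the claim.

Write $\alpha$ for this constant. Then $V(u)=u^{1-\alpha}$, and induction in (8) gives $\lambda_k(u)=\lambda+\alpha(k-m)$ for all $k\ge m$. Substituting in (9) yields

$$\alpha=\frac{\mu-\lambda}{2\mu-m}<1.$$

The Cauchy–Schwarz inequality gives $\phi_{m+1}^2\le\phi_m\phi_{m+2}$, so $\alpha\ge0$ and $\lambda\le\mu$. For the stated $\delta$, the numbers $\alpha$ and $\lambda_k(u)$ are now exactly the $\alpha$ and $\lambda_k$ of Section 2. In particular, they do not depend on the subsequence.

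*Proof of (i).* We have $\phi_k(u)=\phi_k(1)u^{-\lambda_k}$ and $\phi_{k+1}(1)/\phi_k(1)=\lambda_k/\mu$. By Lemma 5(a),

$$\mathbb P(\Delta=k\mid U=u,I=i)=\frac{h(u)^{k-i}}{(k-i)!}\,\frac{\phi_k(1)}{\phi_i(u)}=\pi_{ik}(u).$$

So $\Delta$ has law $p(\delta)$ in every subsequential limit.

*Proof of (ii).* Given $\Delta=k$, the mean of $\xi$ is $\lambda_k/\mu$. Hence $q_k:=\mathbb E[\xi;\Delta=k]$ equals $\lambda_kp_k(\delta)/\mu$. By (6), $\sum_kq_k=1-V(0+)=1$.

Let $Q_k(e)$ be the share of $W_{t(e)-1}$ held by the vertices of degree $k$ just before edge $e$. With $n=t(e)-1$, for every $K$,

$$Q_k(e)\ge\frac1n\sum_{v\le n}(x_v\wedge K)1_{\{d_v(n)=k\}}-\frac{Km_{n+1}}n.$$

Thus $\liminf_eQ_k(e)\ge q_k$. Both sides are probability vectors in $k$ before the limit is taken, so $Q_k(e)\to q_k$.

Let $\mathcal F_e=\sigma(X_1,\dots,X_e)$. If uniformly bounded variables $Z_e$ converge almost surely to $Z$, then $\mathbb E[Z_e\mid\mathcal F_{e-1}]\to\mathbb E[Z\mid\mathcal F_\infty]$ almost surely [4, Theorem 2]. Apply this to $Q_k(e)1_{\Omega^*}$ and to $1_{\Omega^*}$. On $\Omega^*$ we obtain

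$$\mathbb P(D_e=k\mid\mathcal F_{e-1})=\mathbb E[Q_k(e)\mid\mathcal F_{e-1}]\to q_k.$$

By (i), the mass that the affine rule gives to degree $k$ also tends to $q_k$. Both rules are uniform within degree classes, by Lemma 1(iii). Scheffé's lemma gives (ii).

*Proof of (iii).* Since $V(u)=u^{1-\alpha}$ in every subsequential limit, $W_n$ is regularly varying with index $1-\alpha$. Summation by parts, using that $W_n$ increases and $\Lambda_n\to\infty$, gives $\Lambda_n\sim\mu\sum_{t\le n}1/W_{t-1}$. By Karamata's theorem [3], $\Lambda_n$ is regularly varying with index $\alpha$. Finally, $d_v(n)\sim w_v\Lambda_n$. ∎

The consistency proof in [9] uses the law of the network only through the convergence in (i). So, when the initial degrees have finite variance, the maximum likelihood estimator of [9] converges on $\Omega^*$ to the $\delta$ of Theorem 2, provided this value is interior to the parameter set. By (ii) it then estimates the actual limiting attachment rule, although no affine model was assumed.

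We do not settle whether convergence of $p_{m+1}(n)$ is needed for general $(r_k)$.

## 5. Fixed Initial Degrees

When $m_t\equiv m$, slots can take the place of weights, and recurrence is not needed. Further limits then appear. For an integer $j\ge0$, attachment to degree $k$ with weight $2m+j-k$ is degree-sufficient, because its total weight is deterministic. For $j\ge1$ it corresponds to $\delta=-2m-j$ and $\alpha=-m/j$. Formula (2) still defines $p(\delta)$, which is now supported on $\{m,\dots,2m+j\}$.

**Theorem 3.** *Let $m_t\equiv m$ and let the process be degree-sufficient. Almost surely, if $p_m(n)$ converges, its limit $\ell$ belongs to*

$$\Big\{\frac{j}{(m+1)j+m^2}:\ j=0,1,2,\dots\Big\}\ \cup\ \Big[\frac1{m+1},\,1\Big].$$

*Every value in this set is attained by some degree-sufficient process. If $0<\ell<1$, then $p_k(n)\to p_k(\delta)$ for every $k$, where $\delta=m(2\lambda-m)/(m-\lambda)$. If $1/(m+1)\le\ell<1$, then (ii) and (iii) of Theorem 2 hold as well.*

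*Proof.* Work on $\Omega$, and put $c_v=d_v(n)-m$ and $\alpha=1-\lambda/m$.

We first show that, almost surely, for every $\varepsilon>0$,

$$\lim_{K\to\infty}\limsup_n\frac1n\sum_{\varepsilon n<v\le n}c_v1_{\{c_v>K\}}=0. \tag{10}$$

By Lemma 2, the set $J=\{v\le\varepsilon n/2:c_v=0\}$ eventually has at least $\gamma n$ elements, for some rational $\gamma>0$. The set $H=\{v>\varepsilon n:c_v>K\}$ has at most $mn/K$ elements.

Fix $\gamma,\eta>0$ and $K>m/\gamma$, and suppose that $|J|\ge\gamma n$ and $\sum_{v\in H}c_v\ge\eta n$. Let $\sigma$ exchange $H$ with a part of $J$, as in Lemma 4. No $A_e$ in (4) decreases. Those with $\varepsilon n/2\le t(e)-1\le\varepsilon n$ are multiplied by at least $1+\eta/m$. Hence $C(\sigma d)/C(d)\ge e^{2cn}$ for large $n$, with $c>0$ independent of $K$. For a deterministic $\sigma$ this ratio has expectation at most 1, by degree-sufficiency. The union bound in the proof of Lemma 4 now gives (10).

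Pass to a subsequence along which the empirical law of $(v/n,c_v)$ converges. In the limit, let $g_u$ be the generating function of the second coordinate given that the first equals $u$. By (10), uniformly as $t(e)/n\to u\in[\varepsilon,1]$,

$$A_e/n\to A(u):=\int_u^1\big(m-g_s'(1)\big)\,ds.$$

Every vertex that has degree $m$ at time $un$ and a larger degree at time $n$ has an open slot at time $un$. So Lemma 2 gives $A(u)\ge\ell u(1-u^\lambda)>0$ for $0<u<1$.

Given $(c_v)$, each edge fills a uniformly chosen open slot. Vertex $v$ therefore receives no edge up to time $u'n$ with probability

$$\prod_{e:\,v<t(e)\le u'n}(1-c_v/A_e).$$

If $v/n\to u<u'<1$ and $c_v$ is bounded, this equals $S(u,u')^{c_v}+o(1)$, where

$$S(u,u')=\exp\Big(-m\int_u^{u'}\frac{ds}{A(s)}\Big).$$

The continuations after two different choices of a slot can be matched by exchanging the roles of the two slots. This affects at most two vertices. By Azuma's inequality, the count in Lemma 2 is thus almost surely within $o(n)$ of its conditional mean, along the full sequence. We conclude that $\int_0^ug_s(S(s,u'))\,ds=\ell u(u/u')^\lambda$. Hence, for almost every $u$ and all $u'\in(u,1)$,

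$$g_u\big(S(u,u')\big)=(u/u')^\lambda. \tag{11}$$

The right derivative of (11) at $u'=u$ gives $m\,g_u'(1)/A(u)=\lambda/u$. Therefore $A'=(1-\alpha)A/u-m$ almost everywhere, with $A(1)=0$. The solution is

$$A(u)=u^{1-\alpha}h(u),\qquad h(u)=m\int_u^1s^{\alpha-1}\,ds.$$

Thus $S(u,u')=h(u')/h(u)$, and (11) becomes

$$g_u(z)=u^\lambda\big(1-z(1-u^\alpha)\big)^{-\lambda/\alpha},\qquad0<z<1.$$

For $\alpha=0$ this is read as $u^{\lambda(1-z)}$. The coefficients of this series are the $\pi_{mk}(u)$ of (2), so $p_k(n)\to p_k(\delta)$.

If $\alpha\ge0$, then $\ell\ge1/(m+1)$. If $\alpha<0$, the coefficients are all nonnegative only when $\lambda/|\alpha|=m+m/|\alpha|$ is an integer. Then $\alpha=-m/j$ for some integer $j\ge1$, and $\ell=1/(1+\lambda)=j/((m+1)j+m^2)$.

For the last assertion, condition on the tail event $\{1/(m+1)\le\ell<1\}$, using Lemma 1(ii). By (3), $\sum_{i\le k}(r_i-p_i(\delta))=\lambda_kp_k(\delta)>0$. The conditioned process is recurrent by Lemma 3, and Theorem 2 applies.

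It remains to attain each value. Take $\delta\in(-m,\infty]$, or $\delta=-2m-j$ with $j\ge1$. Under this rule, an edge of vertex $t$ hits a given vertex of degree $m$ with a deterministic probability $\sim\lambda_m/(mt)$. Hence $\mathbb Ep_m(n)\to\int_0^1u^{\lambda_m}du=1/(1+\lambda_m)$. The difference $N_m(n)-\mathbb EN_m(n)$ is a sum of $O(n)$ bounded martingale differences with deterministic coefficients in $[0,1]$, so the convergence is almost sure. The rule with $j=0$ gives $\ell=0$. Sending all edges to one of the vertices $0,1$, chosen by a fair coin, gives $\ell=1$. ∎

## 6. Processes That Are Not Affine

We finally show that degree-sufficiency alone leaves an infinite-dimensional class. The construction is a version of the continuous-time embedding of PA [1] in which the linear birth processes are replaced by general mixed Poisson processes.

Let $\nu\ne0$ be a measure on $(0,1]$ with $\int w^m\nu(dw)<\infty$, and put $F_k(s)=\int w^ke^{-ws}\nu(dw)$. Vertices 0 and 1 are activated at time $\tau_0=\tau_1=0$. On activation at time $\tau_v$, vertex $v$ draws a weight from the law

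$$w^{m_v}e^{-w\tau_v}\nu(dw)/F_{m_v}(\tau_v),$$

and starts a Poisson clock with this rate. The owners of the first $m_t$ rings after $\tau_{t-1}$ are the targets of vertex $t$. The time of the last of these rings is $\tau_t$.

**Proposition 1.** *For every such $\nu$ the process is degree-sufficient and recurrent.*

*Proof.* Integrating out the weights, we find that a history up to time $n$ and its ring times have joint density

$$\prod_{v=0}^nF_{d_v(n)}(\tau_n)\big/F_{m_v}(\tau_v).$$

This depends on the targets only through $N(n)$, and so does its integral over the ring times. The total rate of $t$ vertices is at most $t$. Hence $\tau_n\to\infty$, and every clock rings infinitely often. ∎

For trees, the parameter can be made to drift along any slowly changing bounded path. Let $\delta(\cdot)$ be a continuous function from $[1,\infty)$ into a compact subset of $(-1,\infty)$. Assume that $\delta(cs)-\delta(s)\to0$ as $s\to\infty$, locally uniformly in $c>0$. Put

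$$\psi(s)=\exp\Big(-\int_1^s\frac{1+\delta(y)}y\,dy\Big),\qquad\nu(dw)=w^{-2}\psi(1/w)\,dw.$$

**Proposition 2.** *Let $m_t\equiv1$ and take this $\nu$. Let $n(s)$ and $L(s)$ be the numbers of vertices and leaves at time $s$. Then, almost surely,*

$$n(s)\asymp\frac{s}{\psi(s)},\qquad\frac{L(s)}{n(s)}-\frac{2+\delta(s)}{3+2\delta(s)}\to0.$$

*Proof.* Write $F=F_1$, and let $T(s)$ be the total active weight. Vertices arrive at rate $T$. A new weight has mean $F_2/F=-F'/F$ and second moment $F_3/F$. Hence $Z(s)=T(s)F(s)$ is a martingale with predictable variation $\int_0^sZF_3$.

It converges almost surely and in $L^2$ to a limit $Z_\infty$, whose conditional variance at time $s$ is $Z(s)F_2(s)$. By Chebyshev's inequality, the conditional probability of $\{Z_\infty=0\}$ is at most $F_2(s)/(w_0F(s))$. This tends to zero, because the support of $\nu$ accumulates at 0. Thus $Z_\infty>0$, and

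$$n(s)\sim\int_0^sT\sim Z_\infty G(s),\qquad G(s)=\int_0^s\frac1F.$$

Given only the network and the ring times up to $s$, the weight of a leaf has law $we^{-ws}\nu(dw)/F(s)$. In this smaller filtration each leaf is therefore hit at rate $-F'/F$. Let $M$ be the compensated number of hits on leaves. There are at most $n(s)$ such hits, so $M(s)=o(G(s))$ by the strong law for counting processes.

Put $R=n-M$. Then $d(L/F)=dR/F$ and $R=Z_\infty G+o(G)$. Integrating by parts,

$$L(s)=R(s)-F(s)\int_0^sR\,d(1/F)=Z_\infty F(s)\int_0^s\frac1{F^2}+o(G(s)).$$

Consequently,

$$\frac{L(s)}{n(s)}=\frac{\int_0^1(F(s)/F(cs))^2\,dc}{\int_0^1F(s)/F(cs)\,dc}+o(1).$$

By dominated convergence,

$$F(s)=\int_0^s\psi(s/z)e^{-z}\,\frac{dz}z=\psi(s)\big(\Gamma(1+\delta(s))+o(1)\big).$$

Hence $F(s)/F(cs)-c^{1+\delta(s)}\to0$ for $c\in(0,1)$. The ratio $F(s)/F(cs)$ is at most 1, so both assertions follow by bounded convergence. ∎

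With $\delta(s)=\frac12\sin\log\log(s+e)$, the proportion of leaves oscillates forever. The convergence assumed in Theorems 2 and 3 is therefore not automatic.

With $\delta(s)=1/\log(s+e)$, the proportion of leaves tends to $2/3$, so the attachment rule approaches the Barabási–Albert rule. However, $n(s)\asymp s^2\log s$, and hence $d_v(n)\sim w_v\tau_n\asymp\sqrt{n/\log n}$. Under an affine rule with finite $\delta>-1$, degrees are of exact order $n^{1/(2+\delta)}$ (see [14]). Under the remaining rules they are logarithmic or bounded. This process is thus singular with respect to every mixture of affine laws, and regular variation in Theorem 2(iii) cannot be replaced by a pure power.
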